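# Avalanches of Rare Particles Limit Curvature-Based Tracking of Wasserstein Gradient Flows to Time $N^{1/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawata, Nitanda and Suzuki proved that $N$ particles track a Hessian-guided perturbed Wasserstein gradient flow until nearly time $N^{1/4}$, provided that accumulated curvature is controlled and the errors are not concentrated on a few particles. We show that their theorem is false without the second hypothesis, called non-spikiness. Our example is a fixed trigonometric pair-interaction energy on $\mathbb R^3$ with a stationary law whose full Hessian is nonnegative. Particles sampled from this law collapse to a lower energy at times of order $N^{1/6}$, through an avalanche started by a vanishing fraction of them. We find the limit law of the collapse time in terms of a zero of a solution of Airy's equation. We also determine the exact range of curvature-based tracking. For horizon $T=N^\theta$, curvature response $N^\upsilon T$ and spikiness $N^\sigma$, tracking holds if $\upsilon+2\theta+\min\{\sigma,\theta\}<1/2$ and can fail by a constant under the reverse strict inequality. In particular, the exponent $1/6$ is optimal.

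## 1 Introduction

Consider the minimization of a functional $F$ over probability measures on $\mathbb R^d$ by the Wasserstein gradient flow

$$\partial_t\mu_t=\nabla\cdot\big(\mu_t\nabla_WF(\mu_t,\cdot)\big).$$

The Hessian-guided perturbed flow (PWGF) of Yamamoto, Kim and Suzuki (2025) interrupts this flow with Gaussian jumps to leave saddle points. An implementation uses $N$ particles, and a Grönwall estimate controls their error only for times of order $\log N$.

Kawata, Nitanda and Suzuki (2026), cited as [KNS], reach polynomial horizons for prescribed jump schedules. Besides regularity, they make two assumptions. The first bounds the response of the linearized dynamics and is a property of the reference path. The second, non-spikiness, requires the $\ell^3$ and $\ell^2$ averages of the particle errors to be comparable. It concerns the very errors being estimated, and deriving it from the model is left open in [KNS]. This raises a question:

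> *For how long does curvature alone keep the particles near the population, and how much time does non-spikiness add?*

**Contributions.**

1. **Collapse at time $N^{1/6}$.** We construct one explicit model whose population is stationary and has nonnegative Hessian. The particle objective falls from $0$ to $-19/30$ within a window of length $o(N^{1/6})$, located at a random multiple of $N^{1/6}$ whose limit law we compute (Theorem 1). Thus non-spikiness can neither be deleted from [KNS, Theorem 3.1] nor deduced from its other hypotheses.

2. **The exact tracking range.** We give counterexamples throughout the region $\upsilon+2\theta+\min\{\sigma,\theta\}>1/2$ and a tracking bound under the opposite strict inequality (Theorem 2). When the response grows linearly in time, the optimal horizon exponent is $1/6$ without non-spikiness and $1/4$ with it.

**Relation to prior work.** Comparison with independent reference particles is classical (Sznitman, 1991). Glasgow, Wu and Bruna (2025) propagate each particle's error through its local Hessian, and our upper bound uses this idea. For shallow networks with loss decaying like $t^{-c}$, Glasgow and Bruna (2026) obtain the uniform-in-time rate $N^{-\min\{1,c/6\}}$. For $c\le6$ this is the loss at time $N^{1/6}$, so that scale already appears on the sufficient side. I know of no earlier example showing that it is an actual barrier.

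Han-Kwan and Nguyen (2016) prove breakdown of the Vlasov limit at time $\log N$ near linearly unstable equilibria. Our population has no unstable direction. Collet and Dai Pra (2012) show that quenched disorder drives a linear drift along the neutral direction of the critical Curie–Weiss model, on the time scale $N^{1/4}$. Our example begins with such a drift, but its neutral direction is not isolated by a spectral gap. The picture of avalanches carried by a power-law supply of soft elements comes from the physics of marginal stability (Müller and Wyart, 2015). The Riccati–Airy description of slow passage through a fold is also classical (Haberman, 1979).

**Scope.** Theorem 1 uses the empty jump schedule, which [KNS] allow, so it does not depend on a choice of coupling. The upper bound covers every prescribed schedule with boundedly many jumps of bounded amplitude. The exponents $1/6$ and $1/4$ are attained by fixed models. The remaining counterexamples have three bounded parameters that vary with $N$.

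## 2 Population, reference and particle systems

Let $F(\nu)=G(M(\nu))$, where $M(\nu)=\int\phi\,d\nu$ and $\phi$ maps $\mathbb R^d$ into a separable Hilbert space $\mathsf H$. Put

$$\Psi=\mathrm D\phi,\qquad A_\nu=\mathrm D^2G(M(\nu)),\qquad \Sigma_\nu=\int\Psi\Psi^*\,d\nu .$$

Then $\nabla_WF(\nu,x)=\Psi(x)^*\nabla G(M(\nu))$ and $\nabla_W^2F(\nu;x,y)=\Psi(x)^*A_\nu\Psi(y)$.

Write $\rho_{\mathbf X}=N^{-1}\sum_i\delta_{X^i}$. The particles $X^i$ and the reference particles $Y^i$ start from the same i.i.d. sample of $\mu_0$. Between jumps,

$$\dot X^i_t=-\nabla_WF(\rho_{\mathbf X_t},X^i_t),\qquad \dot Y^i_t=-\nabla_WF(\mu_t,Y^i_t).$$

At a prescribed time $t_j$, each system moves by $x\mapsto x+\eta_j\xi_\nu(x)$. Here $\nu=\rho_{\mathbf X_{t_j-}}$ for the particles, and $\nu=\mu_{t_j-}$ for the reference particles and the population. The centered Gaussian field $\xi_\nu$ has covariance $\int\nabla^2_WF(\nu;x,z)\nabla_W^2F(\nu;z,y)\,\nu(dz)$. We realize it as

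$$\xi_\nu(x)=\Psi(x)^*A_\nu\Sigma_\nu^{1/2}g_j, \tag{1}$$

where $g_j$ is a fresh cylindrical standard Gaussian on $\mathsf H$, shared by both systems.

This coupling differs from the finite-dimensional one in [KNS], but the marginal dynamics are the same. Given $\mathcal G=\sigma(g_1,g_2,\dots)$, the paths $Y^i$ are i.i.d. with marginals $\mu_t$.

## 3 Limits of curvature-driven tracking

### 3.1 Curvature response and spikiness

As in [KNS], let $\mathrm H_t$ be the symmetric matrix with blocks

$$(\mathrm H_t)_{ij}=\tfrac1N\nabla_W^2F(\mu_t;Y^i_t,Y^j_t)+\delta_{ij}\nabla_x\nabla_WF(\mu_t,Y^i_t),$$

and let $\kappa_t$ be its smallest eigenvalue. The propagator and the curvature response are

$$G_\kappa(t,s)=e^{-\int_s^t\kappa_u\,du},\qquad \mathfrak C_t=\int_0^tG_\kappa(t,s)\,ds .$$

With $\Delta^i_t=X^i_t-Y^i_t$, the tracking error and its spikiness are

$$r_t=\Big(\frac1N\sum_i|\Delta_t^i|^2\Big)^{1/2},\qquad s_t=\frac{N^{-1}\sum_i|\Delta^i_t|^3}{r_t^3},$$

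with $s_t=1$ if $r_t=0$. Always $1\le s_t\le\sqrt N$. Non-spikiness is the hypothesis $\sup_ts_t=O(1)$.

Under that hypothesis, [KNS, Theorem 3.1] applies when $\mathfrak C_t\lesssim N^\upsilon(1+T)$ and $T\le N^{1/4-\upsilon-\zeta}$ for some $\zeta>0$. Without jumps, it bounds both $r_t$ and $|F(\rho_{\mathbf X_t})-F(\mu_t)|$ by $N^{-1/2+\varepsilon}(1+\mathfrak C_t)$ with high probability.

### 3.2 Main theorem

On $\mathbb R^3$, let

$$F(\mu)=\int\Big(\tfrac12\sin^2x_1\sin^2x_2-\tfrac13\sin^3x_1\Big)d\mu-\frac3{10}\Big(\int(\sin x_1+\cos x_3)\,d\mu\Big)^2. \tag{2}$$

Under $\mu_0$, let $x_1=0$, let $x_2$ have density $5\sin^4x_2\cos x_2$ on $(0,\pi/2)$, and let $x_3$ be independent and uniform on $\{0,\pi\}$.

Let $\omega\approx1.986$ be the first positive zero of the solution of

$$y''(\tau)+\tau y(\tau)=0,\qquad y(0)=1,\quad y'(0)=0. \tag{3}$$

**Theorem 1 (Collapse under nonnegative curvature).** *Consider (2) with no jumps.*

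*(i) The population is stationary, $F(\mu_t)=0$, and the full Hessian at $\mu_0$ is nonnegative. With probability tending to one, $\kappa_t\ge-N^{-1/3}$ for all $t$. On that event, $\mathfrak C_t\le et$ for $t\le N^{1/3}$.*

*(ii) For every fixed $\tau>0$, with $Z$ standard normal,*

$$F\big(\rho_{\mathbf X_{\tau N^{1/6}}}\big)\ \xrightarrow{\ d\ }\ -\frac{19}{30}\,\mathbf 1\big\{Z>5\omega^3/\tau^3\big\}.$$

The particle objective is nonincreasing. Hence the time at which it crosses any fixed level in $(-19/30,0)$, divided by $N^{1/6}$, converges in law to the variable equal to $\omega(5/Z)^{1/3}$ if $Z>0$ and to $+\infty$ otherwise.

**Non-spikiness cannot be removed.** Take $\upsilon=0$ and $T=N^{1/5}$. With probability tending to one, model (2) meets every hypothesis of [KNS, Theorem 3.1] except non-spikiness. The conclusion of that theorem would bound the objective gap by $N^{-3/10+\varepsilon}$. The actual gap is at least $19/30-o(1)$ with probability at least $1/2-o(1)$.

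### 3.3 The exact tracking range

Fix $\theta>0$ and $\upsilon,\sigma\ge0$, put $T=N^\theta$, and define

$$\mathcal E_N=\Big\{\sup_{t\le T}\mathfrak C_t\le C_1N^\upsilon T,\quad \sup_{t\le T}s_t\le C_1N^\sigma\Big\},$$

where $C_1\ge10$ is any constant. Regular models are defined in Section 4.1.

**Theorem 2 (Horizon, response and spikiness).**

*(a) Suppose $\upsilon+2\theta+\min\{\sigma,\theta\}<1/2$. For every regular sequence of models and all $\varepsilon,q>0$, the bound*

$$r_t+|F(\rho_{\mathbf X_t})-F(\mu_t)|\le N^{-1/2+\varepsilon}(1+\mathfrak C_t)\qquad\text{for all }t\le T$$

*holds on $\mathcal E_N$ outside an event of probability $O(N^{-q})$. If $\sigma\ge\theta$, the condition on $s_t$ is not needed.*

*(b) Suppose $\upsilon+2\theta+\min\{\sigma,\theta\}>1/2$. There is a regular sequence of models on $\mathbb R^4$, without jumps, such that $\mathbb P(\mathcal E_N)\to1$ and*

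$$\liminf_{N\to\infty}\mathbb P\Big(F(\mu_T)-F(\rho_{\mathbf X_T})\ge\tfrac14\Big)\ge\tfrac12 .$$

| Hypothesis on the errors | Range in [KNS] | Exact range, up to its boundary |
|---|---|---|
| $s_t=O(1)$ | $\theta+\upsilon<1/4$ | $2\theta+\upsilon<1/2$ |
| $s_t=O(N^\sigma)$, $0<\sigma<\theta$ | not covered | $2\theta+\upsilon+\sigma<1/2$ |
| none | not covered | $3\theta+\upsilon<1/2$ |

**Example 1 (The horizon $N^{1/4}$ under non-spikiness).** Let

$$F(\mu)=-\tfrac13\int\sin^3x_1\,d\mu-\int\sin x_1\,d\mu\int\cos x_2\,d\mu,$$

with $\mu_0$ uniform on $\{(0,0),(0,\pi)\}$. The population is stationary, $\kappa_t=0$, and $x_2$ never moves. The Hessian kernel vanishes when both arguments have $x_2\in\{0,\pi\}$, so every jump is zero.

All particles share $u=\sin x_1$, so $s_t=1$. Moreover $\dot u=(1-u^2)(u^2+\delta)$, where $\delta$ is the sample mean of $\cos x_2$. If $\delta>0$, the objective gap exceeds $1/4$ by time $17\delta^{-1/2}$; see (B.2). For $\upsilon=0$, the exponent $1/4$ in [KNS] is therefore optimal under their own hypotheses, whatever the schedule.

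## 4 Technical assumptions and proof overview

### 4.1 Regular models

A sequence of models indexed by $N$ is *regular* if the following hold with $d$ and $C_0$ independent of $N$.

* **(R1)** The map $\phi$ is $C^2$. On the ball of radius $D$, the norms of $\phi,\mathrm D\phi,\mathrm D^2\phi$ and the Lipschitz constant of $\mathrm D^2\phi$ are at most $\exp(C_0\log^{C_0}(e+D))$.
* **(R2)** The function $G$ is $C^3$ near a convex set containing $\phi(\mathbb R^d)$ and every $M(\mu_t)$, with $\|\mathrm D^3G\|\le C_0$ on that set. Its first two derivatives at $\phi(0)$ have norm at most $C_0$.
* **(R3)** For $t\le T$ and $q\ge1$, the $L^q$ norms of $X^i_t$ and $Y^i_t$ are at most $C_0q^{C_0}$. Between jumps all speeds are at most $C_0$.
* **(R4)** There are at most $C_0$ jumps, with deterministic times and amplitudes, and $0\le\eta_j\le C_0$.

These conditions follow from Assumptions 5.1, 5.2(i)–(ii) and 5.3 of [KNS] and the amplitude bound in their theorem, by the estimates in their Appendices A.2 and A.5. All our examples satisfy those assumptions. They have at most three trigonometric features, a quadratic $G$, and bounded trajectories.

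### 4.2 Proof sketch

This subsection is informal. Complete proofs are in Appendices A–C.

**The drift.** In (2), a particle with displacement $u$ and stiffness $\lambda=\sin^2x_2$ obeys $\dot u\approx h-\lambda u+u^2$, where $h$ is the mean field. The constant $3/10$ makes the direction $u\propto1/\lambda$ neutral. The sampling error $\delta\asymp N^{-1/2}$ in the mean of $\cos x_3$ pushes along this direction and gives $h\approx\delta t/5$.

**The first flips.** The softest particles integrate this drift once more: $\dot u\approx\delta t/5+u^2$. They escape at time $\omega(5/\delta)^{1/3}\asymp N^{1/6}$, when a typical particle has moved only $N^{-1/3}$.

**The avalanche.** A field $h=a^2$ flips the particles with $\lambda\le a$ within time $O(1/a)$. Their mass is $a^{5/2}$, and it takes over the role of $\delta$. Since $5/2<3$, it quadruples $h$ in time $o(1/a)$. The durations of successive rounds form a geometric series. The inequality $5/2>2$ is what makes the neutral direction square integrable.

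**The upper bound.** The nonlinear terms act as an extra curvature of size $s_tr_t\le\max_i|\Delta^i_t|$. The largest individual error exceeds the bound on $r_t$ by at most a factor of about $T$. Spikiness beyond $T$ therefore costs nothing more.

## 5 Conclusion

A linearly growing curvature response guarantees tracking up to time $N^{1/6-\varepsilon}$, and a fixed analytic model shows that this exponent is optimal. Non-spikiness raises the optimal exponent to $1/4$. Theorem 2 interpolates between these cases and allows polynomially larger responses.

**Limitations and future directions.** Theorem 2 does not treat equality in its condition, and part (a) is proved for the coupling (1). The interaction in (2) is concave in $\mu$, so Theorem 1 does not settle the optimal horizon for convex losses. Adaptive schedules are not considered.

## Appendix A. The avalanche: proof of Theorem 1

### A.1 Initial data and curvature

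Write $\langle a\rangle=N^{-1}\sum_ia_i$. Let $\lambda_i$ be the initial value of $\sin^2x_2$ for particle $i$, and let $\delta$ be the initial sample mean of $\cos x_3$. Then $\mathbb P(\lambda_i\le a)=a^{5/2}$ on $[0,1]$, so

$$\mathbb E\lambda^{-1}=\tfrac53,\qquad\mathbb E\lambda^{-2}=5,\qquad\mathbb E\lambda^{-9/4}=10 .$$

By Chebyshev's inequality, the law of large numbers, the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the following hold with probability tending to one:

$$\begin{gathered}|\langle\lambda^{-1}\rangle-\tfrac53|\le N^{-1/3},\qquad\langle\lambda^{-2}\rangle=5+o(1),\qquad\langle\lambda^{-9/4}\rangle\le11,\\ \sup_{0\le a\le1}|\langle\mathbf 1_{\lambda\le a}\rangle-a^{5/2}|\le N^{-0.49},\qquad\max_i\lambda_i\le1-N^{-2}.\end{gathered}\tag{A.1}$$

**Proof of Theorem 1(i).** The integral inside the square in (2) vanishes at $\mu_0$, and the first integrand and its gradient vanish on $\{x_1=0\}$. Thus $\mu_0$ is stationary and $F(\mu_0)=0$.

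For a vector field with first component $v$, the full Hessian form is

$$\int\lambda v^2\,d\mu_0-\tfrac35\Big(\int v\,d\mu_0\Big)^2 .$$

It is nonnegative by Cauchy–Schwarz and $\mathbb E\lambda^{-1}=5/3$. Likewise, on (A.1), the sampled form satisfies

$$\langle\lambda v^2\rangle-\tfrac35\langle v\rangle^2\ge\big(\langle\lambda^{-1}\rangle^{-1}-\tfrac35\big)\langle v\rangle^2\ge-N^{-1/3}\langle v^2\rangle .$$

This gives the bounds on $\kappa_t$ and $\mathfrak C_t$. ∎

### A.2 Monotonicity

Until the last step of Section A.5, fix deterministic initial data satisfying (A.1) and $\sqrt N\delta\to z\ne0$, and take $N$ large. Set

$$\chi=\operatorname{sign}z,\qquad S=(5/|\delta|)^{1/3}\asymp N^{1/6}.$$

The coordinate $x_3$ does not move. For particle $i$, put $u_i=\chi\sin x_1$ and $k_i=\sin^2x_2$. The dynamics become

$$\begin{gathered}\dot u_i=(1-u_i^2)f_i,\qquad f_i=h-k_iu_i+\chi u_i^2,\qquad h=\tfrac35(\langle u\rangle+|\delta|),\\ \dot k_i=-2k_i(1-k_i)u_i^2,\qquad u_i(0)=0,\qquad k_i(0)=\lambda_i .\end{gathered}\tag{A.2}$$

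The variable $w_i=\operatorname{artanh}u_i$ satisfies $\dot w_i=f_i$.

**Lemma A.1.** *At all times $f_i>0$. Hence $u_i$ and $h$ increase, and*

$$k_iu_i\le h+u_i^2,\qquad\lambda_i\exp\Big(-2\int_0^tu_i^2\Big)\le k_i\le\lambda_i .$$

*Proof.* Initially $f_i=3|\delta|/5>0$. While all $f_j$ are positive, we have $u_j\ge0$ and $\dot h\ge0$, so

$$\dot f_i=\dot h-\dot k_iu_i+(2\chi u_i-k_i)(1-u_i^2)f_i\ge-3f_i .$$

Thus no $f_i$ reaches zero. The other claims follow from (A.2). ∎

### A.3 The Riccati phase

Call particle $i$ *soft* if $\lambda_i\le N^{-0.18}$. Soft particles have $Sk_i=o(1)$. By (A.1), their fraction is at least $\frac12N^{-0.45}$.

Let $U$ solve $U'=\tau+\chi U^2$ with $U(0)=0$. If $\chi=1$, then $U=-y'/y$ with $y$ from (3), so $U$ blows up at $\omega$. If $\chi=-1$, then $U$ exists for all $\tau\ge0$. In both cases $U$ is strictly increasing, because $U''=1+2\chi UU'$.

**Lemma A.2.** *Fix $\tau_0>0$ in the existence interval of $U$, and put $K=U(\tau_0)$. Let $t_K$ be the first time that $\max_iu_i=K/S$. Then $t_K/S\to\tau_0$, and $Su_i(t_K)\to K$ uniformly over soft particles.*

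*Proof.* Fix $\tau_1>\tau_0$ in the existence interval, and work on $[0,t_*]$ with $t_*=\min\{t_K,\tau_1S\}$. Constants may depend on $\tau_0,\tau_1,z$. All estimates are uniform in $i$ and $t$.

**Step 1: the neutral mode.** On this interval $u_i\le K/S$, so $w_i=(1+o(1))u_i$. Lemma A.1 gives $0\le1-k_i/\lambda_i\le2tu_i^2\le C/S$, and therefore

$$\lambda_iu_i\le(1+o(1))(h+u_i^2). \tag{A.3}$$

Let $Q=\langle w/\lambda\rangle$. Since $\frac53h=\langle u\rangle+5S^{-3}$,

$$\dot Q-5S^{-3}=\big(\langle\lambda^{-1}\rangle-\tfrac53\big)h+\langle(1-k/\lambda)u\rangle+\chi\langle u^2/\lambda\rangle .$$

Using $(1-k_i/\lambda_i)u_i\le2tu_i^3\le Cu_i^2/\lambda_i$, we obtain

$$|\dot Q-5S^{-3}|\le N^{-1/3}h+C\langle u^2/\lambda\rangle. \tag{A.4}$$

**Step 2: a priori bounds.** For a soft particle,

$$\int_0^th=w_i(t)+\int_0^t(k_iu_i-\chi u_i^2)\le C/S .$$

By (A.3), $u_i\le K/S$ and the bound on $\langle\lambda^{-2}\rangle$, we have $\langle u^2/\lambda\rangle\le CS^{-1}(h+S^{-2})$. Integrating (A.4) now gives $Q\le CS^{-2}$.

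Since $\lambda_i\le1$, we have $h\le Q+|\delta|\le CS^{-2}$. By (A.3), $\lambda_iu_i\le CS^{-2}$. Interpolating with $u_i\le K/S$ gives $u_i\le CS^{-5/4}\lambda_i^{-1/4}$. Hence (A.1) implies

$$\langle u/\lambda^2\rangle\le CS^{-5/4},\qquad\langle u^2/\lambda^2\rangle\le CS^{-9/4},\qquad\langle u^2/\lambda\rangle\le CS^{-13/4}. \tag{A.5}$$

**Step 3: the field grows linearly.** By (A.4) and (A.5), $Q=5tS^{-3}+o(S^{-2})$. Dividing (A.3) by $\lambda_i^2$ and averaging gives $Q\le5h+o(S^{-2})$. Thus

$$h-tS^{-3}\ge-o(S^{-2}).$$

In the other direction,

$$\frac d{dt}\langle w/\lambda^2\rangle\ge\langle\lambda^{-2}\rangle h-Q-\langle u^2/\lambda^2\rangle=5(h-tS^{-3})+o(S^{-2}).$$

Integrating and using (A.5) shows that $\int_0^{t_*}(h-tS^{-3})\,dt\le o(S^{-1})$. The two bounds together yield

$$\int_0^{t_*}|h-tS^{-3}|\,dt=o(S^{-1}). \tag{A.6}$$

**Step 4: comparison with $U$.** Put $U_i(\tau)=Su_i(S\tau)$. Integrating $\dot w_i=f_i$ and using (A.6) gives $U_i-U=e_i+o(1)$, where

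$$e_i(\tau)=\int_0^\tau\big[\chi(U_i^2-U^2)-Sk_iU_i\big]\,d\tau'.$$

Consequently $e_i'=\chi(U_i+U)e_i-Sk_iU_i+o(1)$, with $U_i+U$ bounded. Variation of constants gives $U_i\le U+o(1)$ for every particle and $U_i=U+o(1)$ for soft particles.

The second relation implies $U(t_*/S)\le K+o(1)$. Hence $t_*<\tau_1S$, so $t_*=t_K$. The first relation then gives $K\le U(t_K/S)+o(1)$. Both claims follow. ∎

### A.4 One round of the avalanche

Let $\chi=1$, and call particle $i$ *flipped* once $u_i\ge1/2$.

**Lemma A.3.** *Let $N^{-1/3}\le a\le1/2$.*

*(a) If $h(t)\ge a^2$, every particle with $\lambda_i\le a$ is flipped at time $t+5/a$.*

*(b) Suppose that a fraction at least $p\ge200a^3$ is flipped at time $t$. Put $t'=t+200a^2/p$, so that $t'\le t+1/a$. Then $h(t')\ge a^2$ or $\int_0^{t'}h>1$.*

*Proof.* (a) From time $t$ until the particle flips,

$$\dot u_i\ge\tfrac34(a^2-au_i+u_i^2)\ge\tfrac38(a^2+u_i^2).$$

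It therefore flips within time $4\pi/(3a)<5/a$.

(b) Suppose that $h(t')<a^2$ and $\int_0^{t'}h\le1$. Let $I=\{i:\lambda_i\ge8a\}$.

**Step 1: stiff particles stay near zero.** We claim that $u_i<4h/\lambda_i$ on $[0,t']$ for $i\in I$. This holds initially. Up to a first time of equality, $u_i^2\le h/4$, so Lemma A.1 gives $k_i\ge\lambda_i/2$. At that time $f_i\le h-2h+h/4<0$, contradicting Lemma A.1.

In particular $u_i\le a/2$ for $i\in I$, so none of these particles is flipped and $w_i\le2u_i$. Thus $Q_I=\langle\mathbf 1_Iw/\lambda\rangle$ satisfies

$$0\le Q_I\le8a^2\langle\lambda^{-2}\rangle\le48a^2\qquad\text{on }[0,t'].$$

**Step 2: flipped particles drive the neutral mode.** By (A.1),

$$\langle\mathbf 1_I/\lambda\rangle\ge\tfrac53-N^{-1/3}-8a\langle\lambda^{-2}\rangle\ge\tfrac53-49a .$$

Since $\frac53h\ge\langle u\rangle$, on $[t,t']$ we get

$$\dot Q_I\ge\langle\mathbf 1_I/\lambda\rangle h-\langle\mathbf 1_Iu\rangle\ge\langle\mathbf 1_{I^c}u\rangle-49a^3\ge\tfrac p2-\tfrac p4 .$$

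Hence $Q_I(t')\ge50a^2$, a contradiction. ∎

### A.5 Proof of Theorem 1(ii)

In the variables (A.2),

$$F(\rho_{\mathbf X_t})=\big\langle\tfrac12ku^2-\tfrac\chi3u^3\big\rangle-\tfrac3{10}(\langle u\rangle+|\delta|)^2. \tag{A.7}$$

**Step 1: before the collapse.** Fix $c>0$, with $c<\omega$ if $\chi=1$. Lemma A.2 with $\tau_0>c$ gives $\max_iu_i(cS)=O(1/S)$. Hence $F(\rho_{\mathbf X_{cS}})\to0$.

In Steps 2–4, let $\chi=1$, fix $\tau_0<\omega$, and put $K=U(\tau_0)$. Set $a_j=2^jK/S$, and let $T_j$ be the first time that $h\ge a_j^2$.

**Step 2: ignition.** At time $t_K$, soft particles have $u_i\ge K/(2S)\ge2k_i$. They then satisfy $\dot u_i\ge\frac38u_i^2$ until they flip, so all are flipped by $t_K+6S/K$.

Apply Lemma A.3(b) at that time with $a=a_0$ and $p=\frac12N^{-0.45}$. This is allowed because $a_0^3=O(N^{-1/2})$. The waiting time is $200a_0^2/p=O(N^{0.12})=o(S)$. If $h(t')<a_0^2$, then $\int_0^{t'}h=O(1/S)$, which the lemma excludes. Therefore

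$$T_0\le t_K+7S/K,\qquad\int_0^{T_0}h\le\tfrac12 .$$

**Step 3: doubling.** Suppose that $T_j<\infty$, $a_j\le10^{-8}$ and $\int_0^{T_j}h\le\frac12+24a_j$. By Lemma A.3(a) and (A.1), a fraction at least $p=\frac12a_j^{5/2}$ is flipped at time $T_j+5/a_j$.

The bound on $a_j$ gives $p\ge200a_{j+1}^3$. So Lemma A.3(b) applies with $a=a_{j+1}$, and $t'\le T_j+6/a_j$. Moreover,

$$\int_0^{\min\{t',T_{j+1}\}}h\le\tfrac12+24a_j+4a_j^2\cdot\frac6{a_j}=\tfrac12+24a_{j+1}\le1 .$$

The lemma forces $T_{j+1}\le t'$, and the display continues the induction. Since $\sum_j6/a_j=12S/K$, we conclude that $h\ge h_*:=10^{-16}$ from time $t_K+19S/K$ onward.

**Step 4: completion.** From then on, $f_i\ge h_*/2$ whenever $u_i\le h_*/2$. Two time units later, every $u_i$ is at least $h_*/2$. Thereafter

$$\frac d{dt}\log\frac{k_i}{1-k_i}=-2u_i^2\le-h_*^2/2 .$$

By (A.1), this logarithm starts below $2\log N$. After a further time $O(\log N)$, all $k_i\le1/N$, and so $\dot w_i\ge h_*/2$. After another $\log N$ time units, $\min_iu_i=1-o(1)$. By (A.7), the objective is then $-\frac13-\frac3{10}+o(1)$, and it stays so by monotonicity of $u_i$ and $k_i$.

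All of this is complete by time $(\tau_0+19/K+o(1))S$. As $\tau_0\uparrow\omega$, we have $K\to\infty$. Hence $F(\rho_{\mathbf X_{cS}})\to-19/30$ for every $c>\omega$.

**Step 5: random initial data.** We have $\tau N^{1/6}/S\to\tau(|z|/5)^{1/3}$. By Steps 1–4 and monotonicity of the objective, its value at time $\tau N^{1/6}$ tends to $-\frac{19}{30}\mathbf 1\{z>5\omega^3/\tau^3\}$ whenever $z\notin\{0,5\omega^3/\tau^3\}$.

This value depends on the sample only through $\delta$ and $(\lambda_i)$, which are independent. By the central limit theorem and Skorokhod's representation, we may assume $\sqrt N\delta\to Z$ almost surely. Every subsequence has a further subsequence along which (A.1) eventually holds almost surely. The deterministic result applies along it and proves (ii). ∎

## Appendix B. Counterexamples: proof of Theorem 2(b)

**Step 1: the model.** For $\gamma,b,p\in[0,1]$, define on $\mathbb R^4$

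$$\begin{aligned}F(\mu)={}&-\int\Big(\tfrac\gamma2\sin^2x_1+\tfrac13\sin^3x_1+\tfrac13\sin^3x_4\Big)d\mu\\&-\int\sin x_1\,d\mu\int\big(\cos x_3+b\sin^2x_2\sin x_4\big)d\mu .\end{aligned}$$

Under $\mu_0$, let $x_1=x_4=0$ and let $x_3$ be uniform on $\{0,\pi\}$. Independently, let $x_2=\pi/2$ with probability $p$, in which case the particle is *marked*, and let $x_2=0$ otherwise. These models are regular with an absolute constant $C_0$. The population is stationary, with $F(\mu_t)=0$.

Let $\hat p$ be the marked fraction and $\delta$ the sample mean of $\cos x_3$. The coordinates $x_2,x_3$ do not move, and unmarked particles keep $x_4=0$. All particles share $u=\sin x_1$, and the marked ones share $v=\sin x_4$. These satisfy

$$\dot u=(1-u^2)(\gamma u+u^2+\delta+b\hat pv),\qquad\dot v=(1-v^2)(v^2+bu). \tag{B.1}$$

On a displacement $a$ with components $a_1,\dots,a_4$, the sampled Hessian form is $-\gamma\langle a_1^2\rangle-2b\langle a_1\rangle\langle\mathbf 1_{\rm marked}\,a_4\rangle$. Hence $\kappa_t\ge-\gamma-b\sqrt{\hat p}$. Every marked particle has the largest error, so $s_t\le\max_i|\Delta^i_t|/r_t\le\hat p^{-1/2}$.

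The event $\delta\ge N^{-1/2}/\log N$ has probability tending to $1/2$. On it, $u$ and $v$ are nonnegative and nondecreasing, and $F(\rho_{\mathbf X_t})\le-u^3/3$. It suffices to show that $u(T)\ge0.95$ on this event. Direct integration gives, for $c>0$,

$$y(0)\ge0,\quad\dot y\ge(1-y^2)(y^2+c)\quad\Longrightarrow\quad y\text{ reaches }0.95\text{ within time }17/\sqrt c. \tag{B.2}$$

**Step 2: the case $\theta>1/4$.** Take $\gamma=b=0$ and $p=1$. Then $\mathcal E_N$ always holds, and (B.2) with $c=\delta$ finishes the proof.

**Step 3: parameters for $\theta\le1/4$.** Choose $\epsilon\in(0,1/5)$ with $(1-5\epsilon)(\upsilon+\min\{\sigma,\theta\})+2\theta>1/2$. Set

$$B=N^{(1-\epsilon)\min\{\sigma,\theta\}},\qquad p=B^{-2},\qquad b=B/T,\qquad\gamma=\upsilon(\log N)/T .$$

Since $Np\ge\sqrt N$, we have $p/2\le\hat p\le2p$ with probability tending to one. Then $\kappa_t\ge-\gamma-2/T$, so $\mathfrak C_t\le e^2N^\upsilon T$ for $t\le T$. Also $s_t\le\sqrt2B$. Thus $\mathbb P(\mathcal E_N)\to1$.

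**Step 4: escape.** Suppose that $u<\epsilon$ up to time $(1-\epsilon)T$. There $\dot u\ge(1-\epsilon)(\gamma u+\delta)$. Use the term $\delta$ until time $\epsilon T$ and the term $\gamma u$ afterwards. This gives

$$u((1-3\epsilon)T)\ge\tfrac12\epsilon\,\delta\,TN^{(1-5\epsilon)\upsilon}.$$

By the choice of $\epsilon$, $buT^2\to\infty$ at that time. By (B.2), $v\ge0.95$ at time $(1-2\epsilon)T$.

From then on, $b\hat pv\ge1/(3BT)$. Since $B=o(T)$, a second use of (B.2) gives $u\ge0.95$ at time $(1-\epsilon)T$, a contradiction.

Hence $u((1-\epsilon)T)\ge\epsilon$. Finally, $\dot u\ge(1-u^2)u^2$ takes $u$ to $0.95$ in a further time $O(1/\epsilon)$. ∎

## Appendix C. The matching bound: proof of Theorem 2(a)

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-q})$ for every $q$. The letter $L$ denotes a deterministic factor $N^{o(1)}$ that may increase from line to line. We use three standard inequalities.

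* **Rosenthal's inequality** (Pinelis, 1994). For i.i.d. Hilbert-valued $\zeta_i$ and $q\ge2$,
$$\|\langle\zeta\rangle-\mathbb E\zeta_1\|_{L^q}\le C_q\big(N^{-1/2}\|\zeta_1\|_{L^2}+N^{1/q-1}\|\zeta_1\|_{L^q}\big).$$
* **The Araki–Yamagami inequality** (1981). For Hilbert–Schmidt operators $P,R$,
$$\|(P^*P)^{1/2}-(R^*R)^{1/2}\|_{\rm HS}\le\sqrt2\,\|P-R\|_{\rm HS}.$$
* For positive operators, $\|P^{1/2}-R^{1/2}\|\le\|P-R\|^{1/2}$.

**Step 1: localization and moment fluctuations.** By (R3), $\mathbb P(|Y_t^i|>D)\le e^{-cD^{1/C_0}}$ for large $D$, and likewise for $X^i_t$. Take a union bound over particles, integer times and jump times, and use the speed bound. W.o.p., all particles stay in the ball of radius $D=(\log N)^{2C_0}+C_0$. The bounds in (R1) are at most $L$ on this ball.

Put $\Gamma_t=M(\rho_{\mathbf Y_t})-M(\mu_t)$. Given $\mathcal G$, both $\Gamma_t$ and $\dot\Gamma_t$ are centered i.i.d. averages. By (R1) and (R3), their summands have bounded unconditional moments of every order. Applying Rosenthal's inequality conditionally gives

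$$\|\Gamma_t\|_{L^q}+\|\dot\Gamma_t\|_{L^q}\le C_qN^{-1/2}.$$

On a jump-free interval of length at most one, $\sup\|\Gamma_t\|$ is at most its initial value plus $\int\|\dot\Gamma_t\|\,dt$. A union bound over $O(T)$ such intervals gives $\sup_{t\le T}\|\Gamma_t\|\le LN^{-1/2}$ w.o.p. Hence

$$\|M(\rho_{\mathbf X_t})-M(\mu_t)\|\le L(r_t+N^{-1/2}).$$

By (R2), $\mathrm DG$ and $\mathrm D^2G$ are bounded by $L$ on the segment joining these two moment vectors. In particular,

$$|\kappa_t|\le L,\qquad|F(\rho_{\mathbf X_t})-F(\mu_t)|\le L(r_t+N^{-1/2}). \tag{C.1}$$

**Step 2: linearization.** Taylor's formula gives

$$M(\rho_{\mathbf X_t})-M(\mu_t)=\frac1N\sum_j\Psi(Y^j_t)\Delta^j_t+\Gamma_t+O(Lr_t^2).$$

The map $(M,x)\mapsto\Psi(x)^*\nabla G(M)$ has an $L$-Lipschitz derivative on the localized region. Expanding at $(M(\mu_t),Y^i_t)$, we obtain between jumps

$$\dot\Delta^i_t=-(\mathrm H_t\Delta_t)^i+E^i_t,\qquad|E_t^i|\le L\big(|\Delta_t^i|^2+r_t^2+N^{-1/2}\big).$$

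Let $m_t=\max_i|\Delta^i_t|$. Each diagonal block of $\mathrm H_t$ is at least $\kappa_t$, so $\nabla_x\nabla_WF(\mu_t,Y_t^i)\succeq\kappa_t-L/N$. The kernel part of $(\mathrm H_t\Delta_t)^i$ has norm at most $Lr_t$. The upper right derivatives therefore satisfy

$$\begin{aligned}D^+r_t&\le(-\kappa_t+Ls_tr_t)\,r_t+LN^{-1/2},\\ D^+m_t&\le(-\kappa_t+L/N+Lm_t)\,m_t+L(r_t+N^{-1/2}).\end{aligned}\tag{C.2}$$

**Step 3: the jump error of each particle.** Evaluate all quantities just before $t_j$. By (1), $\xi_{\rho_{\mathbf X}}(X^i)-\xi_\mu(Y^i)=B_ig_j$, where

$$\begin{aligned}B_i={}&\big(\Psi(X^i)^*A_{\rho_{\mathbf X}}-\Psi(Y^i)^*A_\mu\big)\Sigma_{\rho_{\mathbf X}}^{1/2}\\&+\Psi(Y^i)^*A_\mu\big(\Sigma_{\rho_{\mathbf X}}^{1/2}-\Sigma_{\rho_{\mathbf Y}}^{1/2}\big)+\Psi(Y^i)^*A_\mu\big(\Sigma_{\rho_{\mathbf Y}}^{1/2}-\Sigma_\mu^{1/2}\big).\end{aligned}$$

By Step 1, the first term has norm at most $L(|\Delta^i|+r+N^{-1/2})$. For the second, apply Araki–Yamagami to $Pv=N^{-1/2}(\Psi(X^i)^*v)_i$ and its analogue for $\mathbf Y$. This gives the bound $Lr$.

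For the third term, replace $\Psi$ by $\Psi\mathbf 1_{|x|\le D}$ in both covariances. W.o.p., this leaves $\Sigma_{\rho_{\mathbf Y}}$ unchanged. The change in $\Sigma_\mu$ has expected norm smaller than every power of $1/N$, so the change in its square root is negligible w.o.p. Rescale by a factor $L$ so that the truncated $\Psi$ has norm at most one, and call the resulting covariances $\hat\Sigma$ and $\Sigma$.

For a $\mathcal G$-measurable unit vector $v$,

$$(\hat\Sigma^{1/2}-\Sigma^{1/2})v=\frac1\pi\int_0^\infty\sqrt\beta\,(\hat\Sigma+\beta)^{-1}(\hat\Sigma-\Sigma)(\Sigma+\beta)^{-1}v\,d\beta .$$

The operator product is a difference of two resolvents, so the integrand has norm at most $\beta^{-1/2}$. The range $\beta\le1/N$ thus contributes at most $N^{-1/2}$.

For $\beta\ge1/N$, put $\zeta_i=\Psi(Y^i)\Psi(Y^i)^*(\Sigma+\beta)^{-1}v$. Then

$$\|\zeta_i\|\le\beta^{-1},\qquad\mathbb E\big[\|\zeta_i\|^2\mid\mathcal G\big]\le\|\Sigma^{1/2}(\Sigma+\beta)^{-1}v\|^2\le\beta^{-1}.$$

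By Rosenthal's inequality, the integrand has $L^q$ norm at most $C_qN^{1/q-1/2}\min\{\beta^{-1},\beta^{-3/2}\}$. Hence

$$\|(\hat\Sigma^{1/2}-\Sigma^{1/2})v\|_{L^q}\le C_qN^{1/q-1/2}\log N .$$

Apply this, for arbitrarily large $q$, to the normalized columns of $A_\mu\Psi(x)$ with $x$ in a $1/N$-net of the ball. Markov's inequality, a union bound and the Lipschitz bound on $\Psi$ show that the third term is at most $LN^{-1/2}$ for all $i$, w.o.p.

Since $g_j$ is independent of $B_i$ and $d$ is fixed, $|B_ig_j|\le\|B_i\|\log N$ for all $i$, w.o.p. Therefore

$$r_{t_j}\le L(r_{t_j-}+N^{-1/2}),\qquad m_{t_j}\le L(m_{t_j-}+N^{-1/2}). \tag{C.3}$$

**Step 4: closing the estimates.** Fix $L$ so that (C.1)–(C.3) hold, and write $L'$ for further factors $N^{o(1)}$. Since $\partial_uG_\kappa(t,u)=\kappa_uG_\kappa(t,u)$, and by Fubini's theorem,

$$G_\kappa(t,s)=1-\int_s^t\kappa_uG_\kappa(t,u)\,du\le1+L\mathfrak C_t,\qquad\int_0^tG_\kappa(t,s)\mathfrak C_s\,ds\le t\,\mathfrak C_t. \tag{C.4}$$

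Set $\varrho_t=C_1N^\sigma r_t$ if $\sigma<\theta$, and $\varrho_t=m_t$ otherwise. On $\mathcal E_N$ we have $s_tr_t\le\varrho_t$. In the second case this holds without any condition on $s_t$.

Let $t_*$ be the first time that $LT\varrho_t\ge1$, or $T$ if there is no such time. Before $t_*$, the nonlinear term in the inequality for $r_t$ amplifies errors by at most a factor $e$. There are at most $C_0$ jumps. For $t\le t_*$, including a possible jump at $t_*$, variation of constants and (C.4) give

$$r_t\le L'N^{-1/2}\Big(\mathfrak C_t+\sum_{t_j\le t}G_\kappa(t,t_j)\Big)\le L'N^{-1/2}(1+\mathfrak C_t). \tag{C.5}$$

If $\sigma\ge\theta$, the same argument applies to $m_t$, because $LT/N\le1$. Inserting (C.5) and using (C.4) gives

$$m_t\le L'N^{-1/2}\,T\,(1+\mathfrak C_t).$$

In either case, on $\mathcal E_N$,

$$LT\varrho_{t_*}\le L'N^{\upsilon+2\theta+\min\{\sigma,\theta\}-1/2}<1$$

for large $N$. Since $\varrho$ is right-continuous, the threshold is never reached, and (C.5) holds on all of $[0,T]$. The objective bound follows from (C.1). ∎
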